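# Splitting methods for mixed equilibrium problems and optimization problems without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Douglas–Rachford and Davis–Yin splitting methods for a mixed variational inequality given by two convex functions and an inverse-strongly monotone mapping in a Hilbert space. No Lagrange multiplier is assumed to exist. The two domains may even be disjoint, in which case the problem is shifted by the gap between them. If this problem has a solution and the primal iterates are bounded, we prove that the residual converges at the rate $O(n^{-1/2})$, that the objective error tends to zero along the whole sequence, and that every weak cluster point is a solution. The iterates are automatically bounded under strong convexity or strong monotonicity, and in finite dimensions whenever the solution set is bounded. In particular, the primal iterates of the alternating direction method of multipliers converge for every finite-dimensional two-block convex program with a unique solution. For a general monotone bifunction, we show that a false weak cluster point can occur in infinite dimensions, and that anchoring prevents this for bounded iterates. Finally, no method that sees the two functions only through their separate proximal mappings converges on all solvable problems, even in the plane.

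**2020 Mathematics Subject Classifications:** 47H05; 47J25; 49M27; 65K10; 90C25.

**Keywords:** mixed equilibrium problem, Douglas–Rachford method, alternating direction method of multipliers, inverse-strongly monotone mapping, constraint qualification, inconsistent constraints

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\varphi,\psi:H\to(-\infty,\infty]$ are proper lower semicontinuous convex functions. The mapping $B:H\to H$ is $\beta$-inverse-strongly monotone for some $\beta>0$, that is, $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$.

Given a bifunction $\Theta:C\times C\to\mathbb R$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C\cap\operatorname{dom}\varphi$ with

$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C. \tag{1.1}$$

The choice $\Theta(x,y)=\psi(y)-\psi(x)$ leads to the mixed variational inequality

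$$\langle Bx,y-x\rangle+\varphi(y)+\psi(y)\ge\varphi(x)+\psi(x),\quad\forall y\in H. \tag{1.2}$$

If $B=\nabla g$, then (1.2) is the problem of minimizing $\varphi+\psi+g$.

In 2011, Jung [2] gave a composite scheme that converges strongly to the solution of

$$\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x), \tag{1.3}$$

where $\Omega$ is the set of common solutions of (1.1), a variational inequality and a family of fixed point problems. His theorem assumes nothing about the way these sets meet, as long as they do meet. In exchange, the objective enters with step sizes tending to zero, and each step evaluates the joint resolvent of $\Theta$ and $\varphi$.

Splitting methods use constant steps and treat the terms separately. For (1.2), the basic scheme starts from $z_0\in H$ and sets

$$\begin{cases}x_n=\operatorname{prox}_{r\varphi}(z_n),\\ y_n=\operatorname{prox}_{r\psi}(2x_n-z_n-rBx_n),\\ z_{n+1}=z_n+\lambda(y_n-x_n),\quad n\ge0,\end{cases}\tag{IS}$$

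where

$$r>0,\qquad 0<\lambda<2-\frac r{2\beta}. \tag{1.4}$$

This scheme is due to Davis and Yin [3]. For $B=0$, every $r>0$ and $\lambda\in(0,2)$ is allowed, and (IS) is the Douglas–Rachford method [4,5], which contains the alternating direction method of multipliers (ADMM). Briceño-Arias [6] adapted it to bifunctions. The convergence theorems in [3–6] and the rates in [7] need a solution with a *multiplier*, which for (1.2) means a solution of

$$0\in\partial\varphi(x)+\partial\psi(x)+Bx. \tag{1.5}$$

Without a constraint qualification, (1.2) may be solvable while (1.5) is not. This already happens for linear minimization over the intersection of a disc with a tangent line, and it can happen for semidefinite programs without Slater points. The mapping $z_n\mapsto z_{n+1}$ then has no fixed point, so the usual Fejér monotonicity argument is unavailable.

Multipliers can be dispensed with in the unsplit augmented Lagrangian method [8] and in certain strongly convex problems [9,10]. For the general Douglas–Rachford method, the closest result is that of Ryu, Liu and Yin [11] from 2019. In finite dimensions, with a finite optimal value and no duality gap, they proved that $x_n-y_n\to0$ and that the lower limit and the Cesàro limit of $\varphi(x_n)+\psi(y_n)$ are optimal. This does not decide whether the values converge, or whether $\{x_n\}$ converges, even when the minimizer is unique. In 2024, Bauschke and Moursi [12] proved weak convergence of $\{x_n\}$ for possibly disjoint domains, under hypotheses that include a multiplier for a shifted problem.

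In this article, we show that (IS) needs neither a multiplier nor intersecting domains. Let $v$ be the element of least norm in the closure of $\operatorname{dom}\varphi-\operatorname{dom}\psi$, and replace $\psi$ by $\psi(\cdot-v)$ in (1.2). When the domains meet, $v=0$ and nothing changes. Suppose that this problem has a solution and that $\{x_n\}$ is bounded. Theorem 3.1 shows that $\|x_n-y_n-v\|=O(n^{-1/2})$, that the objective error tends to zero, and that all weak cluster points are solutions. It also shows that $\{x_n\}$ is bounded whenever $H$ is finite-dimensional and the solution set is bounded. The main new ingredient is an estimate of the residual in terms of the primal iterates rather than a multiplier.

We then examine the limits of this result. The cluster point statement fails for general monotone bifunctions in infinite dimensions (Theorem 3.5), but an anchor term, of the kind used in [2], restores it (Theorem 3.6). Moreover, no method based only on the separate proximal mappings can guarantee convergence to a single solution on all solvable problems (Theorem 3.7).

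## 2 Preliminaries and lemmas

We write $\iota_D$ for the indicator function of a closed convex set $D$ and $P_D$ for the metric projection onto it. Recall that $x=\operatorname{prox}_\varphi(z)$ means $z-x\in\partial\varphi(x)$. A mapping $J$ is *firmly nonexpansive* if $\|Jz-Jz'\|^2\le\langle Jz-Jz',z-z'\rangle$. Proximal mappings have this property. A proper lower semicontinuous convex function is weakly lower semicontinuous and has a continuous affine minorant.

Bifunctions are assumed to satisfy the usual conditions:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([13,14]) *For $r>0$ and $z\in H$, there is a unique $y=S_rz\in C$ such that $r\Theta(y,p)+\langle p-y,y-z\rangle\ge0$ for all $p\in C$. The mapping $S_r$ is firmly nonexpansive.*

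Multiplying $\Theta,\varphi,\psi,B$ by $r$ replaces $\beta$ by $\beta/r$. We therefore take $r=1$ in the next two lemmas and in the proofs of the theorems. Then (1.4) reads

$$\lambda>0,\qquad 1-\frac\lambda2>\frac1{4\beta}. \tag{2.1}$$

The following estimate is essentially contained in [3,15].

**Lemma 2.2** *Let $J:H\to H$ be firmly nonexpansive. For $z\in H$, put*

$$x=\operatorname{prox}_\varphi(z),\quad y=J(2x-z-Bx),\quad d=x-y,\quad Tz=z-\lambda d,$$

*and define $x',y',d'$ from $z'$ in the same way. There is $\kappa>0$, depending only on $\lambda$ and $\beta$, such that*

$$\|Tz-Tz'\|^2+\kappa\big(\|d-d'\|+\|Bx-Bx'\|\big)^2\le\|z-z'\|^2.$$

*If $B=0$ and $\lambda=1$, one can take $\kappa=1$.*

**Proof** Put $b=Bx-Bx'$ and $e=d-d'$. Adding the inequalities that express the firm nonexpansiveness of $\operatorname{prox}_\varphi$ and $J$ gives

$$\langle z-z',e\rangle\ge\|e\|^2+\langle b,y-y'\rangle\ge\|e\|^2+\beta\|b\|^2-\|b\|\|e\|.$$

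Hence

$$\|z-z'\|^2-\|Tz-Tz'\|^2\ge\lambda\big[(2-\lambda)\|e\|^2-2\|b\|\|e\|+2\beta\|b\|^2\big].$$

By (2.1), the last expression is a positive definite form in $(\|e\|,\|b\|)$. □

For $p\in C\cap\operatorname{dom}\varphi$, define a proper lower semicontinuous convex function on $H\times H$ by

$$\Psi_p(x,y)=\Theta(p,y)+\langle Bp,y-p\rangle+\varphi(x)-\varphi(p),$$

with the value $+\infty$ if $y\notin C$.

**Lemma 2.3** *Suppose that $C\cap\operatorname{dom}\varphi\neq\emptyset$.*

(1) *With $J=S_1$ in Lemma 2.2, every $p\in C\cap\operatorname{dom}\varphi$ satisfies*

$$\Psi_p(x,y)\le\langle z-p,d\rangle-\frac\lambda2\|d\|^2=\frac{\|z-p\|^2-\|Tz-p\|^2}{2\lambda}.$$

(2) *A point $x$ solves (1.1) if and only if $\Psi_p(x,x)\le0$ for all $p\in C\cap\operatorname{dom}\varphi$.*

**Proof** (1) We have $\varphi(x)-\varphi(p)\le\langle z-x,x-p\rangle$. By (A2) and Lemma 2.1, we also have $\Theta(p,y)\le\langle d-(z-x)-Bx,y-p\rangle$. Therefore

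$$\Psi_p(x,y)\le\langle z-p,d\rangle-\|d\|^2-\langle Bx-Bp,x-p-d\rangle.$$

The last inner product is at least $-\|d\|^2/(4\beta)$, and (2.1) applies.

(2) Necessity follows from the monotonicity of $\Theta$ and $B$. For sufficiency we use Minty's argument. Let $y\in C\cap\operatorname{dom}\varphi$ and $p=x+t(y-x)$ with $0<t<1$. Then

$$0=\Psi_p(p,p)\le t\Psi_p(y,y)+(1-t)\Psi_p(x,x),$$

so $\Psi_p(y,y)\ge0$. Letting $t\downarrow0$ gives (1.1). □

The next inequality underlies Lieder's rate for Halpern's iteration [16]; see also [17]. We include the proof to show that it needs no fixed point.

**Lemma 2.4** *Let $T:H\to H$ be nonexpansive, $z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}Tz_n$ and $g_n=z_n-Tz_n$. Then*

$$V_n:=n\|g_n\|^2+2\langle g_n,z_n-z_0\rangle\le0.$$

**Proof** We have $\|g_{n+1}-g_n\|^2\le2\langle g_{n+1}-g_n,z_{n+1}-z_n\rangle$ and

$$z_{n+1}-z_n=-g_n-\frac{z_{n+1}-z_0}{n+1}=-\frac{(n+1)g_n+z_n-z_0}{n+2}.$$

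Pairing the first expression with $g_{n+1}$ and the second with $g_n$ gives $V_{n+1}/(n+1)\le V_n/(n+2)$. Also $V_0=0$. □

**Lemma 2.5** *Let $F$ be proper, lower semicontinuous and convex. If $\sup_nF(a_n)<\infty$, $t_n\to\infty$ and $a_n/t_n\to\xi$, then $F(a+t\xi)\le F(a)$ for all $a\in\operatorname{dom}F$ and $t\ge0$.*

**Proof** Apply convexity at $(1-t/t_n)a+(t/t_n)a_n$ and pass to the limit. □

## 3 Main results

The gap vector $v$ defined in the introduction satisfies

$$\langle v,x-y-v\rangle\ge0,\quad\forall x\in\operatorname{dom}\varphi,\ y\in\operatorname{dom}\psi. \tag{3.1}$$

From now on, $\Omega$ is the set of $q\in\operatorname{dom}\varphi\cap(v+\operatorname{dom}\psi)$ such that

$$\langle Bq,x-q\rangle+\varphi(x)+\psi(x-v)\ge\varphi(q)+\psi(q-v),\quad\forall x\in H.$$

If the domains meet, $\Omega$ is the solution set of (1.2). For fixed $q\in\Omega$, we measure the objective error by the lower semicontinuous convex function

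$$\Phi(x,y)=\varphi(x)+\psi(y)+\langle Bq,y+v-q\rangle-\varphi(q)-\psi(q-v).$$

**Theorem 3.1** *Let $q\in\Omega$, and let $\{x_n\},\{y_n\},\{z_n\}$ be generated by* (IS) *under (1.4). Assume one of the following conditions:*

- (C1) *$\{x_n\}$ is bounded, as it is when $\operatorname{dom}\varphi$ or $\operatorname{dom}\psi$ is bounded;*
- (C2) *$H$ is finite-dimensional and $\Omega$ is bounded;*
- (C3) *$B$ is strongly monotone, or one of $\varphi,\psi$ is strongly convex.*

*Then $\{x_n\}$ is bounded, $\|z_n+n\lambda v\|=o(\sqrt n)$, and:*

1. $\|x_n-y_n-v\|^2\le\|x_n-y_n\|^2-\|v\|^2=O(1/n)$.
2. *$\Phi(x_n,y_n)\to0$ and $Bx_n\to Bq$. If $B=\nabla g$, then*
$$\varphi(x_n)+\psi(y_n)+g(x_n)\to\min_{x\in H}\{\varphi(x)+\psi(x-v)+g(x)\}.$$
3. *Every weak cluster point of $\{x_n\}$ belongs to $\Omega$. Under* (C2), *$\operatorname{dist}(x_n,\Omega)\to0$. Under* (C3), *$x_n\to q$ strongly.*

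**Proof** Since $\Phi(x,x-v)\ge0$ for all $x$, weak lower semicontinuity shows that

$$\liminf_{k\to\infty}\Phi(x'_k,y'_k)\ge0\quad\text{if }\{x_k'\}\text{ is bounded and }x_k'-y_k'\to v. \tag{3.2}$$

The definition of $\Omega$ also gives

$$\Phi(x,x-v)\le0\ \text{ and }\ Bx=Bq\quad\Longrightarrow\quad x\in\Omega. \tag{3.3}$$

We use the notation

$$X_n=x_n-q,\quad Y_n=y_n+v-q,\quad d_n=x_n-y_n,\quad e_n=d_n-v=X_n-Y_n,$$

$$\hat z_n=z_n-q+n\lambda v,\quad a_n=\|d_n\|^2-\|v\|^2,\quad \Phi_n=\Phi(x_n,y_n).$$

Thus $\hat z_{n+1}=\hat z_n-\lambda e_n$. The constants $M_i$ below do not depend on the iteration index. The proof has six steps.

**Step 1:** We collect the basic inequalities. By (3.1), $\langle v,e_n\rangle\ge0$ and $\langle v,Y_n\rangle\le0$. Since $a_n=\|e_n\|^2+2\langle v,e_n\rangle$, we get

$$\|e_n\|^2\le a_n\le2\langle d_n,e_n\rangle. \tag{3.4}$$

Lemma 2.2, applied to $z_n$ and $z_{n+1}$, yields

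$$\|d_{n+1}-d_n\|+\|Bx_{n+1}-Bx_n\|\le\frac\lambda{\sqrt\kappa}\sqrt{a_n-a_{n+1}}. \tag{3.5}$$

In particular, $\{a_n\}$ is nonincreasing and $\|e_n\|\le\|d_n\|\le\|d_0\|$.

The scheme provides the subgradients

$$u_n=z_n-x_n\in\partial\varphi(x_n),\qquad w_n=d_n-Bx_n-u_n\in\partial\psi(y_n).$$

Put $P_n=\varphi(x_n)+\psi(y_n)-\varphi(q)-\psi(q-v)$ and

$$\Lambda_n=\langle u_n,X_n\rangle+\langle w_n,Y_n\rangle-P_n,\qquad E_n=P_n+\langle Bx_n,Y_n\rangle.$$

The subgradient inequalities, tested at $q$ and $q-v$, give $\Lambda_n\ge0$. As $u_n=\hat z_n-n\lambda v-X_n$, we have

$$\begin{aligned}\Lambda_n+E_n&=\langle u_n,e_n\rangle+\langle d_n,Y_n\rangle\\&=\langle\hat z_n,e_n\rangle-\|e_n\|^2-n\lambda\langle v,e_n\rangle+\langle v,Y_n\rangle\\&\le\langle\hat z_n,e_n\rangle-\|e_n\|^2\\&=\frac{\|\hat z_n\|^2-\|\hat z_{n+1}\|^2}{2\lambda}-\Big(1-\frac\lambda2\Big)\|e_n\|^2.\end{aligned}\tag{3.6}$$

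Let $D_n=\langle Bx_n-Bq,X_n\rangle\ge\beta\|Bx_n-Bq\|^2$. Then $E_n=\Phi_n+D_n-\langle Bx_n-Bq,e_n\rangle$, and Young's inequality gives

$$E_n\ge\Phi_n-\frac{\|e_n\|^2}{4\beta},\qquad E_n\ge\Phi_n+\frac{D_n}2-\frac{\|e_n\|^2}{2\beta}. \tag{3.7}$$

**Step 2:** We prove that, for some $c>0$,

$$E_n\ge c\|X_n\|-M_1,\quad n\ge0. \tag{3.8}$$

Let $\Gamma(x,y)=\Phi(x,y)+\frac12\langle Bx-Bq,x-q\rangle$. By (3.7), it suffices to prove such a bound for $\Gamma(x_n,y_n)$. The function $\Gamma$ is bounded below on bounded sets, which settles the case (C1). Under (C3), $\Gamma(x,y)$ grows at least quadratically in $\|x\|$ on the set $\|x-y\|\le\|d_0\|$, which settles that case too.

Under (C2), choose $\rho$ such that $\Omega$ lies in the open ball of radius $\rho$ about $q$. By (3.3), $\Gamma(x,x-v)>0$ when $\|x-q\|=\rho$. Compactness and lower semicontinuity give $\delta>0$ such that

$$\Gamma(x,y)\ge\delta\quad\text{if }\|x-q\|=\rho\text{ and }\|x-y-v\|\le\delta.$$

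The convexity of $\Phi$ and the monotonicity of $B$ imply

$$\Gamma(q+tX_n,\ q-v+tY_n)\le t\,\Gamma(x_n,y_n),\quad0\le t\le1.$$

If $\|X_n\|\ge\rho\max\{1,\|d_0\|/\delta\}$, take $t=\rho/\|X_n\|$ to obtain $\Gamma(x_n,y_n)\ge\delta\|X_n\|/\rho$. The remaining pairs $(x_n,y_n)$ form a bounded set. This proves (3.8).

**Step 3:** We prove that $\|\hat z_N\|=o(\sqrt N)$. Summing (3.6) and using (3.8), we obtain

$$\sum_{n<N}\Lambda_n+c\sum_{n<N}\|X_n\|+\frac{\|\hat z_N\|^2}{2\lambda}\le M_2N,\quad N\ge1. \tag{3.9}$$

Let $(\bar x_N,\bar y_N)$ be the mean of $(x_n,y_n)$ over $0\le n<N$. By (3.9), $\{\bar x_N\}$ is bounded and

$$\bar x_N-\bar y_N-v=\frac{\hat z_0-\hat z_N}{\lambda N}\to0. \tag{3.10}$$

By (3.6), (3.7) and (2.1), $2\lambda\Phi_n\le\|\hat z_n\|^2-\|\hat z_{n+1}\|^2$. Jensen's inequality now gives

$$\|\hat z_N\|^2\le\|\hat z_0\|^2-2\lambda N\,\Phi(\bar x_N,\bar y_N). \tag{3.11}$$

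The assertion follows from (3.2).

**Step 4:** With $R_N=\max_{n\le N}(\|X_n\|+\|d_n\|)$, we prove the key estimate

$$a_N\le\frac{M_3(1+R_N^2)}N,\quad N\ge1. \tag{3.12}$$

Test the subgradients of step $n$ at the points of step $n+1$:

$$P_{n+1}-P_n\ge\langle u_n,X_{n+1}-X_n\rangle+\langle w_n,Y_{n+1}-Y_n\rangle.$$

Writing $c_n=u_n+w_n=d_n-Bx_n$, we deduce

$$\begin{aligned}\Lambda_n-\Lambda_{n+1}&\ge\langle u_n-u_{n+1},X_{n+1}\rangle+\langle w_n-w_{n+1},Y_{n+1}\rangle\\&=\langle u_n-u_{n+1},e_{n+1}\rangle+\langle c_n-c_{n+1},Y_{n+1}\rangle.\end{aligned}$$

Substitute $u_n-u_{n+1}=\lambda d_n-X_n+X_{n+1}$, and put $\ell_n=\Lambda_n+\langle X_n,e_n\rangle$. Since $e_{n+1}-e_n=d_{n+1}-d_n$, the result is

$$\lambda\langle d_n,e_n\rangle\le\ell_n-\ell_{n+1}+\langle X_n-\lambda d_n,d_{n+1}-d_n\rangle+\langle Y_{n+1},c_{n+1}-c_n\rangle. \tag{3.13}$$

The possibly unbounded subgradients now occur only in the telescoping term.

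For $n<N$, we have $\|X_n-\lambda d_n\|\le2R_N$ and $\|Y_{n+1}\|\le R_N$. Hence (3.4) and (3.5) give

$$\frac\lambda2a_n\le\ell_n-\ell_{n+1}+\frac{3\lambda R_N}{\sqrt\kappa}\sqrt{a_n-a_{n+1}}.$$

Multiply by $n+1$ and apply Young's inequality:

$$\frac\lambda2(n+1)a_n\le(n+1)(\ell_n-\ell_{n+1})+\frac\lambda8(n+1)^2(a_n-a_{n+1})+\frac{18\lambda R_N^2}\kappa.$$

Summation by parts shows that $\sum_{n<N}(n+1)^2(a_n-a_{n+1})\le2\sum_{n<N}(n+1)a_n$. Therefore

$$\frac\lambda4\sum_{n<N}(n+1)a_n\le\sum_{n<N}\ell_n-N\ell_N+\frac{18\lambda NR_N^2}\kappa.$$

The left side is at least $\lambda N^2a_N/8$. By (3.9) and $\Lambda_N\ge0$, we have $\sum_{n<N}\ell_n-N\ell_N\le M_2N+2NR_N^2$. This proves (3.12).

**Step 5:** We prove boundedness and statement 1. By (3.6), (3.8), Step 3 and (3.12),

$$c\|X_N\|-M_1\le E_N\le\|\hat z_N\|\,\|e_N\|\le o(1)\,(1+R_N). \tag{3.14}$$

If $\{X_n\}$ were unbounded, there would be indices $N\to\infty$ with $\|X_N\|=\max_{n\le N}\|X_n\|\to\infty$. For these indices, $R_N\le\|X_N\|+\|d_0\|$, which contradicts (3.14). Thus $\{R_N\}$ is bounded, and statement 1 follows from (3.4) and (3.12).

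**Step 6:** We prove statements 2 and 3. Now (3.14) gives $\limsup_nE_n\le0$, while (3.2) gives $\liminf_n\Phi_n\ge0$. By (3.7), $\Phi_n\to0$ and $D_n\to0$. Hence $Bx_n\to Bq$. If $B=\nabla g$, then

$$0\le g(x_n)-g(q)-\langle Bq,X_n\rangle\le D_n,$$

so the objective values converge to the minimum.

Suppose that $x_{n_k}\rightharpoonup x$. Then $y_{n_k}\rightharpoonup x-v$, so $\Phi(x,x-v)\le0$. Also,

$$\beta\|Bx_{n_k}-Bx\|^2\le\langle Bx_{n_k}-Bx,x_{n_k}-x\rangle\to0,$$

so $Bx=Bq$. By (3.3), $x\in\Omega$. In finite dimensions, this implies $\operatorname{dist}(x_n,\Omega)\to0$.

If $B$ is strongly monotone, $D_n\to0$ gives $x_n\to q$. If $\varphi$ is strongly convex, then for some $\eta>0$,

$$\Phi\big(q+\tfrac12X_n,\ q-v+\tfrac12Y_n\big)\le\tfrac12\Phi_n-\eta\|X_n\|^2,$$

and (3.2) gives $X_n\to0$. If $\psi$ is strongly convex, the same argument gives $Y_n\to0$, and hence $X_n\to0$. □

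A Hölder bound on the effect of infeasibility gives a rate for the objective error.

**Corollary 3.2** *In Theorem 3.1, suppose also that, for some $\theta\in(0,1]$, each bounded subset of $H\times H$ admits a constant $M$ with $\Phi(x,y)\ge-M\|x-y-v\|^\theta$ on that subset. Then*

$$|\Phi(x_n,y_n)|=O\big(n^{-\theta/(4-2\theta)}\big).$$

**Proof** By (3.10) and (3.11),

$$\|\hat z_N\|^2\le\|\hat z_0\|^2+2M(\lambda N)^{1-\theta}\|\hat z_N-\hat z_0\|^\theta.$$

Hence $\|\hat z_N\|=O(N^{(1-\theta)/(2-\theta)})$. The upper bound follows from $\Phi_n\le\|\hat z_n\|\|e_n\|$ and statement 1. For the lower bound, use $\Phi_n\ge-M\|e_n\|^\theta$ and $\theta/2\ge\theta/(4-2\theta)$. □

We next apply Theorem 3.1 to ADMM.

**Corollary 3.3** *Let $f_1,f_2$ be proper lower semicontinuous convex functions on finite-dimensional spaces, and let $A_1,A_2$ be matrices. Suppose that*

$$m=\min\{f_1(s)+f_2(t):A_1s+A_2t=b\}$$

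*is finite and that the set $\Sigma$ of minimizers is nonempty and bounded. For any $r>0$ and $t_0,w_0$, the scheme*

$$\begin{cases}s_{n+1}\in\operatorname{argmin}_s\{f_1(s)+\frac1{2r}\|A_1s+A_2t_n-b+w_n\|^2\},\\ t_{n+1}\in\operatorname{argmin}_t\{f_2(t)+\frac1{2r}\|A_1s_{n+1}+A_2t-b+w_n\|^2\},\\ w_{n+1}=w_n+A_1s_{n+1}+A_2t_{n+1}-b\end{cases}$$

*is well defined, and*

$$\|A_1s_n+A_2t_n-b\|=O(n^{-1/2}),\quad f_1(s_n)+f_2(t_n)\to m,\quad\operatorname{dist}((s_n,t_n),\Sigma)\to0.$$

**Proof** Any set of pairs $(s,t)$ on which $A_1s+A_2t$ is bounded and $f_1(s)+f_2(t)$ is bounded above is itself bounded. Otherwise, Lemma 2.5 would produce a ray in $\Sigma$. Fixing one of the two variables, we conclude that

$$\psi(y)=\inf\{f_1(s):A_1s=y\},\qquad\varphi(x)=\inf\{f_2(t):b-A_2t=x\}$$

are proper, lower semicontinuous and convex, and that the infima are attained when finite. Hence the subproblems are solvable. Also, $v=0$, and $\Omega=\operatorname{argmin}(\varphi+\psi)$ is nonempty and bounded.

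Following the standard reduction (see [18]), put $x_n=b-A_2t_n$, $y_n=A_1s_{n+1}$ and $z_n=x_n+w_n$. Then

$$y_n=\operatorname{prox}_{r\psi}(x_n-w_n),\quad z_{n+1}=y_n+w_n,\quad x_{n+1}=\operatorname{prox}_{r\varphi}(z_{n+1}).$$

Thus, for $n\ge1$, (IS) holds with $B=0$ and $\lambda=1$, and $\varphi(x_n)=f_2(t_n)$, $\psi(y_n)=f_1(s_{n+1})$. Theorem 3.1 gives

$$f_1(s_{n+1})+f_2(t_n)\to m,\quad\|w_n\|=o(\sqrt n),\quad\|x_{n+1}-x_n\|\le\|x_n-y_n\|=O(n^{-1/2}).$$

Since $w_n\in r\partial\varphi(x_n)$, it follows that $\varphi(x_{n+1})-\varphi(x_n)\to0$. This proves the first two assertions. The pairs $(s_n,t_n)$ are therefore bounded, and their cluster points lie in $\Sigma$ by lower semicontinuity. □

Problem (1.3) over finitely many closed convex sets can also be solved with a constant step size, whether or not the sets meet. The scheme below is the generalized forward–backward method of [19].

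**Corollary 3.4** *Let $C_1,\dots,C_N\subset H$ be nonempty, closed and convex, and suppose that $\Delta(x)=\sum_i\operatorname{dist}(x,C_i)^2$ has a minimizer. Let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. Let $\nabla h=\gamma f$, where $f$ is $k$-Lipschitz, $\mu,\gamma\ge0$ and $\gamma k<1+\mu\bar\gamma$. Then $Bx=x+\mu Ax-\gamma f(x)-u$ is $\beta$-inverse-strongly monotone for some $\beta>0$. Under (1.4), the sequence given by*

$$x_n=\frac1N\sum_{i=1}^Nz_n^i,\qquad z_{n+1}^i=z_n^i+\lambda\big(P_{C_i}(2x_n-z_n^i-rBx_n)-x_n\big)$$

*converges strongly to the solution of (1.3) over $\operatorname{argmin}\Delta$, and $\Delta(x_n)-\min\Delta=O(1/n)$.*

**Proof** The mapping $B$ is strongly monotone and Lipschitz, hence inverse-strongly monotone. In $H^N$, let $\varphi$ and $\psi$ be the indicators of the diagonal and of $\prod_iC_i$, and let $B$ act on each coordinate. Then $\|v\|^2=\min\Delta$, and $\operatorname{dom}\varphi\cap(v+\operatorname{dom}\psi)$ is the diagonal copy of $\operatorname{argmin}\Delta$. The strongly convex objective has a unique minimizer on this set. Apply Theorem 3.1 with (C3). □

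Step 4 used the values of $\psi$, and not only the monotonicity of $\partial\psi$. The next result shows that monotonicity alone is insufficient.

**Theorem 3.5** *There are an infinite-dimensional Hilbert space $H$, a bounded closed convex set $C$, a closed subspace $V$ and an affine monotone nonexpansive mapping $F:C\to H$ with the following property. Problem (1.1) with*

$$\Theta(x,y)=\langle Fx,y-x\rangle,\quad\varphi=\iota_V,\quad B=0$$

*has a unique solution. However, when* (IS) *is run with $S_1$ in place of $\operatorname{prox}_\psi$, with $r=\lambda=1$ and $z_0=0$, the sequence $\{x_n\}$ is bounded and has a weak cluster point that is not the solution.*

**Proof** We make the dual variables follow a slow helix that grazes a constraint.

**Step 1:** We choose the parameters. Fix $j\ge1$ and put $\alpha=2^{-j-1}$. For $m>2$, let

$$\omega(t)=t+m^{-1}\sin(m^2t),\qquad\bar\omega(t)=\max_{[0,t]}\omega.$$

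Then $\bar\omega(3)-\bar\omega(2)\ge1-2/m$. If $t\in[2,3]$ and $\omega(t)=\bar\omega(t)$, comparison with the preceding peak of the sine gives $\sin(m^2t)\ge1-2\pi/m$. The measure of the set of such $t$ tends to zero as $m\to\infty$, and $\bar\omega'=0$ off this set.

Consequently, for a sufficiently large $m$, there is $t^*\in(2,3)$ with $\bar\omega'(t^*)>2\alpha^{-2}$. For $\eta=\omega(t^*)\in(1,4)$, this implies

$$\omega(t)<\eta\quad(0\le t<t^*),\qquad\omega'(t^*)>2\alpha^{-2}. \tag{3.15}$$

Put $\gamma=1/(\alpha\eta)$. We attach the index $j$ to these parameters when needed.

**Step 2:** We define the problem. Regard $\mathbb C$ as a real Hilbert space, and form the Hilbert sums

$$H_1=\mathbb R\oplus\bigoplus_{j\ge1}(\mathbb R\oplus\mathbb C\oplus\mathbb R),\qquad H_2=\bigoplus_{j\ge1}(\mathbb R\oplus\mathbb C),\qquad H=H_1\oplus H_2.$$

Write $y\in H_1$ as $(\sigma,(a_j,\zeta_j,s_j)_j)$, and put

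$$C=\Big\{y\in H_1:\ 0\le a_j\le\alpha_j,\ |\zeta_j|\le2\alpha_j,\ s_j\ge0,\ \sum_js_j\le\sigma\le1\Big\},$$

$$Fy=\big(1,(-4\alpha_j,\ i(\zeta_j-\alpha_j),\ 0)_j\big),\qquad Ly=\big(\varepsilon_j(a_j-\gamma_js_j,\ m_j\zeta_j-\gamma_js_j)\big)_j\in H_2.$$

The numbers $\varepsilon_j>0$ are always small enough that every block of $L$ has norm at most $1$. They will be fixed in Step 4. Define the isometry $W:H_2\to H$ by $Wu=(L^*u,(I-LL^*)^{1/2}u)$, and let $V=\ker W^*$. Then $I-P_V=WW^*$, and $W^*=L$ on $H_1$.

On $C\cap V$, we have $s_j=\alpha_j\eta_ja_j$ and $\zeta_j=a_j/m_j\in\mathbb R$. Hence (1.1) amounts to minimizing $\sigma-4\sum_j\alpha_ja_j$ over $C\cap V$. Since $\eta_j<4$, the solution is unique: it has $a_j=\alpha_j$ and $\sigma=\sum_j\eta_j\alpha_j^2<1/3$.

**Step 3:** We describe the iteration. By Lemma 2.3(1) with $p=0$, we have $\|z_k\|^2\le c_0k$, where $c_0=2\sup_{y\in C}|\langle F0,y\rangle|$. Put $d_n=x_n-y_n$. Lemma 2.2 shows that $\|d_n\|$ is nonincreasing and that

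$$\|z_{n+k}-z_n\|\le\sqrt{c_0k},\qquad\sum_n\|d_{n+1}-d_n\|^2\le c_0.$$

Divide the first $k^3$ indices into $k^2$ blocks of length $k$. One block contributes at most $c_0/k^2$ to the last sum. On that block, every $d_n$ is within $\sqrt{c_0/k}$ of the first one, and their mean has norm at most $\sqrt{c_0/k}$. Thus $\|d_{k^3}\|\le2\sqrt{c_0/k}$. Since $y_n=S_1(2P_V-I)z_n$, we obtain numbers $\tau_n\to0$, independent of all $\varepsilon_j$, with

$$\|y_{n+1}-y_n\|\le\|d_n\|\le\tau_n.$$

Next, $z_{n+1}=(I-P_V)z_n+y_n$. It follows that $y_{n+1}=S_1(y_n-Wu_n)$, where $u_n=L(y_n+\sum_{k\le n}y_k)$. Hence

$$\langle Fy_{n+1}+L^*u_n,\ y-y_{n+1}\rangle\ge-\tau_n\|y-y_{n+1}\|,\quad\forall y\in C. \tag{3.16}$$

**Step 4:** We prove that, if $\varepsilon_j$ is below a threshold depending only on $j$, then some $y_n$ with $n\ge j$ has $\sigma=1$.

Suppose not. Then there is a sequence of examples with $\varepsilon=\varepsilon_j\to0$ in which $\sigma<1$ for all $y_n$ with $n\ge j$. We omit the index $j$. For $t\in[0,4]$ and $n=\lfloor t/\varepsilon^2\rfloor$, let $(a^\varepsilon,\zeta^\varepsilon,s^\varepsilon)(t)$ be the $j$th block of $y_{n+1}$. Let $(U^\varepsilon,Z^\varepsilon)(t)$ be $\varepsilon/\alpha$ times the $j$th block of $u_n$. Then

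$$(U^\varepsilon,Z^\varepsilon)(t)=\frac1\alpha\int_0^t\big(a^\varepsilon-\gamma s^\varepsilon,\ m\zeta^\varepsilon-\gamma s^\varepsilon\big)\,dt'+O(\varepsilon^2).$$

Along a subsequence, $a^\varepsilon,\zeta^\varepsilon,s^\varepsilon$ converge weakly in $L^2(0,4)$, and $(U^\varepsilon,Z^\varepsilon)$ converges uniformly to a Lipschitz function $(U,Z)$ vanishing at $0$.

The $\sigma$, $a$, $\zeta$ and $s$ coordinates of $Fy_{n+1}+L^*u_n$ are

$$1,\qquad\alpha(U^\varepsilon-4),\qquad i\big(\zeta^\varepsilon-\alpha(1+imZ^\varepsilon)\big),\qquad-(U^\varepsilon+\operatorname{Re}Z^\varepsilon)/\eta.$$

For each fixed $t>0$, (3.16) therefore has four consequences.

- (a) If $U(t)<4$, then $a^\varepsilon(t)=\alpha$ for small $\varepsilon$.
- (b) If $|1+imZ(t)|<2$, then $\zeta^\varepsilon(t)\to\zeta^*:=\alpha(1+imZ(t))$. Indeed, any cluster value $\zeta$ satisfies $\langle i(\zeta-\zeta^*),\zeta'-\zeta^*\rangle\ge0$ for all $|\zeta'|\le2\alpha$, and $\zeta^*$ is interior to this disc.
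- (c) $U(t)+\operatorname{Re}Z(t)\le\eta$, because $\sigma<1$ allows us to increase $s$ and $\sigma$ together within $C$.
- (d) If the inequality in (c) is strict, then $s^\varepsilon(t)=0$ for small $\varepsilon$. Otherwise, we could decrease $s$ and $\sigma$ together.

As long as the hypotheses of (a) and (b) hold, we thus have, almost everywhere,

$$U'=1-\nu,\qquad Z'=m(1+imZ)-\nu,\qquad0\le\nu\le\gamma/\alpha\le\alpha^{-2},$$

with $\nu=0$ wherever $U+\operatorname{Re}Z<\eta$. The solution for $\nu=0$ is $U=t$, $1+imZ=e^{im^2t}$, and it satisfies $U+\operatorname{Re}Z=\omega$. By (3.15) and continuation, $(U,Z)$ equals this solution on $[0,t^*]$.

The hypotheses of (a) and (b) persist just after $t^*$. There, almost everywhere,

$$(U+\operatorname{Re}Z)'\ge\omega'(t^*)-2\alpha^{-2}-o(1)>0.$$

This contradicts (c) and proves the claim.

Now choose every $\varepsilon_j$ below its threshold. Infinitely many $y_n$ have $\sigma=1$. Since $C$ is bounded and $x_n-y_n\to0$, the sequence $\{x_n\}$ is bounded and has a weak cluster point with $\sigma=1$. By Step 2, this point is not the solution. □

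An anchor term removes this obstruction for every bifunction satisfying (A1)–(A4).

**Theorem 3.6** *Assume* (A1)–(A4), *(1.4) and $C\cap\operatorname{dom}\varphi\ne\emptyset$. Let*

$$\begin{cases}x_n=\operatorname{prox}_{r\varphi}(z_n),\qquad y_n=S_r(2x_n-z_n-rBx_n),\\ z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}\big(z_n+\lambda(y_n-x_n)\big).\end{cases}$$

*Then, for all $p\in C\cap\operatorname{dom}\varphi$ and $n\ge1$,*

$$\Psi_p(x_n,y_n)+\frac{n\lambda}{4r}\|x_n-y_n\|^2\le\frac{\|z_0-p\|^2}{n\lambda r}. \tag{3.17}$$

*If $\{x_n\}$ is bounded, then $\|x_n-y_n\|=O(n^{-1/2})$ and every weak cluster point of $\{x_n\}$ solves (1.1). Boundedness holds if $C$ is bounded, or if $H$ is finite-dimensional and the solution set of (1.1) is nonempty and bounded.*

**Proof** Put $d_n=x_n-y_n$. Lemmas 2.2, 2.3(1) and 2.4 give

$$\Psi_p(x_n,y_n)\le\langle z_n-p,d_n\rangle\le\langle z_0-p,d_n\rangle-\frac{n\lambda}2\|d_n\|^2,$$

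and (3.17) follows from Young's inequality. Using an affine minorant of one function $\Psi_p$, we find $M$ such that

$$n\|d_n\|^2\le M\big(1+\min\{\|x_n\|,\|y_n\|\}\big). \tag{3.18}$$

If either $\{x_n\}$ or $\{y_n\}$ is bounded, then both are, and $\|d_n\|=O(n^{-1/2})$. By (3.17), every weak cluster point $x$ satisfies $\Psi_p(x,x)\le0$ for all $p$. It is a solution by Lemma 2.3(2).

Finally, let $H$ be finite-dimensional and let $q$ be a solution. If $\{x_n\}$ is unbounded, (3.18) gives a subsequence with $\|x_n\|\to\infty$ and $(x_n,y_n)/\|x_n\|\to(\xi,\xi)$, where $\|\xi\|=1$. By (3.17) and Lemmas 2.5 and 2.3(2), the whole ray $q+t\xi$, $t\ge0$, consists of solutions. □

It remains to ask whether some other splitting method always converges to a single solution. Take $H=\mathbb R^2$, $B=0$ and $\psi=\iota_{\mathbb R\times\{0\}}$. Let $\mathcal F$ be the class of convex functions that are finite and continuous on $[0,1]^2$ and equal to $+\infty$ elsewhere. For each $\varphi\in\mathcal F$, the solution set of (1.2) is nonempty and compact.

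At each step, a *proximal method* chooses $r>0$ and $z\in\mathbb R^2$, receives $\operatorname{prox}_{r\varphi}(z)$, and outputs a point. Its choices and outputs may be arbitrary measurable functions of the answers received so far and of a random seed. It knows $\psi$, but has no other access to $\varphi$.

**Theorem 3.7** *Suppose that the outputs of a proximal method converge almost surely to the solution for every $\varphi\in\mathcal F$ whose solution is unique. Then, for some $\varphi\in\mathcal F$, its outputs almost surely fail to converge.*

**Proof** We use a resisting oracle in the manner of [20]. Let $s_k\in\{0,1\}$ be the parity of $k$, and put $l_k(s)=2^{-k}(|s-s_k|-2)$. These functions are affine on $[0,1]$, and $-1\le l_1\le l_2\le\dots\le0$ there. We will choose $0=K_1\le K_2\le\cdots$ and set

$$\varphi_k(s,t)=-\sqrt t+\max_{i\le k}\{l_i(s)-K_it\},\quad(s,t)\in[0,1]^2.$$

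The unique solution for $\varphi_k$ is $(s_k,0)$. Since $\varphi_k$ has no subgradient on the edge $t=0$, every proximal answer for $\varphi_k$ has $t>0$.

Given $\varphi_k$, we can therefore choose $n_k\ge k$ and $\delta_k>0$ such that the following event has probability at least $1-2^{-k}$: the first $n_k$ answers have $t\ge\delta_k$, and output $n_k$ is within $1/4$ of $(s_k,0)$. Put $K_{k+1}=\max\{K_k,1/\delta_k\}$.

Let $\varphi=\sup_k\varphi_k$. On the square, $0\le\varphi-\varphi_k\le2^{1-k}$, so $\varphi\in\mathcal F$. If $i>k$ and $t\ge\delta_k$, then $l_i(s)-K_it\le-1\le l_1(s)$. Thus $\varphi=\varphi_k$ where $t\ge\delta_k$.

Since $\varphi\ge\varphi_k$ everywhere, a proximal answer for $\varphi_k$ with $t\ge\delta_k$ is also the answer for $\varphi$. On the $k$th event, the two runs with the same seed therefore agree through step $n_k$. By the Borel–Cantelli lemma, the outputs for $\varphi$ almost surely come within $1/4$ of both $(0,0)$ and $(1,0)$ infinitely often. □

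**Remark 3.1**

(1) By Theorem 3.1, the Douglas–Rachford method satisfies the hypothesis of Theorem 3.7. Hence, under (C2), $\operatorname{dist}(x_n,\Omega)\to0$ cannot be strengthened to convergence of $\{x_n\}$.

(2) Under any of (C1)–(C3), and for solvable problems, Theorem 3.1 replaces the lower limit and the Cesàro limit of [11] by a full limit. It also gives optimality of the cluster points for disjoint domains without the multiplier assumed in [12]. It makes no assertion when $\{x_n\}$ is unbounded or $\Omega$ is empty. In particular, the gap vector must be attained.

(3) If (1.5) has a solution, Corollary 3.2 applies with $\theta=1$ and gives the exponent $1/2$ known from [7]. We do not claim that the exponent is sharp for $\theta<1$.

(4) Consider a semidefinite program with a nonempty bounded solution set. Write it as $\varphi=\langle c,\cdot\rangle+\iota_K$, $\psi=\iota_V$ and $B=0$, where $K$ is the positive semidefinite cone and $V$ is affine. Sturm [21] proved that $\operatorname{dist}(x,K\cap V)\le M\operatorname{dist}(x,V)^{2^{-d}}$ on each bounded subset of $K$, where $d$ is the singularity degree of the constraints. Corollary 3.2 with $\theta=2^{-d}$ then bounds the objective error of the last Douglas–Rachford iterate by $O(n^{-1/(2^{d+2}-2)})$, whether or not the dual program has a solution.
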